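\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\it Proof:}}{ $\Box$}
\newcommand{\Dt}{D^{\bf t}}
\newcommand{\cK}{{\cal K}}

\begin{document}
\title{Limits of the Parameter Range for\\ Correct-Decoding Exponent Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tridenski, Somekh-Baruch and Zamir proved convergence of a family of iterations for the correct-decoding exponent, indexed by non-negative weights of four divergences. We prove a converse. For every real weight vector that the chain rule cannot turn into a non-negative one, the fixed-rate iteration has a run, for some channel, rate and positive initial distribution, that does not converge to the exponent. Outside three hyperplanes of weights, the same holds for the fixed-slope iteration, at a slope that depends on the weights. The main construction gives periodic orbits of unique minimizers with a constant wrong value, for weights arbitrarily close to the non-negative ones. For a given strictly positive channel and a given slope, by contrast, one weight may be slightly negative, provided the input divergence has positive weight.
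\end{abstract}

\section{Introduction}\label{Intro}

Let $P(y\,|\,x)$ be a discrete memoryless channel with finite alphabets ${\cal X}$ and ${\cal Y}$. At a rate $R$ above capacity, the best block codes are decoded correctly with an exponentially small probability, and the exponent is \cite{DK}
\begin{equation}\label{eqEc}
E_c(R)=\min_{Q,\,W}\Big\{D(W\|P\,|\,Q)+\big|R-I(Q,W)\big|^{+}\Big\},
\end{equation}
where $|a|^+=\max\{0,a\}$.

Arimoto \cite{Arimoto} computes $E_c$ one supporting line at a time, by alternating minimization at a fixed slope $\rho$. Jitsumatsu and Oohama \cite{JO20} do so with a different iteration. Tridenski and Zamir \cite{TZ} give a third one, which also has a version at a fixed rate. Tridenski, Somekh-Baruch and Zamir \cite{TSZ} place the algorithms of \cite{JO20} and \cite{TZ} in one family. A step from a joint distribution $\tilde J=\tilde Q\tilde W=\tilde T\tilde V$ to the next one, $J(x,y)=Q(x)W(y|x)=T(y)V(x|y)$, is penalized there by
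\begin{equation}\label{eqDt}
\Dt(J,\tilde J)=t_1D(Q\|\tilde Q)+t_2D(W\|\tilde W|\,Q)+t_3D(T\|\tilde T)+t_4D(V\|\tilde V|\,T).
\end{equation}
Building on \cite{CT}, they prove convergence for all $t_i\ge0$, both at a fixed rate and at a fixed slope. The later study \cite{JO22} of this family keeps the same parameter range.

A smaller penalty allows a longer step, so it is natural to try negative weights. Some of these give nothing new: by the chain rule, $\Dt$ is unchanged when a multiple of $(1,1,-1,-1)$ is added to ${\bf t}$. The results of \cite{TSZ} therefore cover the cone
\begin{equation}\label{eqCone}
\cK=\big\{{\bf t}\in\mathbb{R}^4:\ \min\{t_1,t_2\}+\min\{t_3,t_4\}\ge0\big\}.
\end{equation}
The question is whether one can go beyond $\cK$.

For related algorithms, longer steps are known to be useful. Matz and Duhamel \cite{MD} accelerate the computation of capacity by lowering a weight in a penalty of this kind, and Yu \cite{Yu} accelerates it by an amount that depends on the channel. Iusem \cite{Iusem} proves local convergence of an over-relaxed EM algorithm. Lehmann et al.\ \cite{Lehmann} prove global convergence of the over-relaxed Sinkhorn algorithm, in a range that depends on the matrix. Cycles of another matrix-scaling iteration are exhibited in \cite{BDRS}. We know of no result on the family (\ref{eqDt}) outside $\cK$.

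Here we show that the fixed-rate theorem of \cite{TSZ} extends to no ${\bf t}\notin\cK$ (Theorem~\ref{thmRate}). The examples for this are small, but several of them use ties or the boundary of the simplex. Our main result, Theorem~\ref{thmSlope}, shows that the fixed-slope theorem extends to no ${\bf t}\notin\cK$ either, except possibly on three hyperplanes. Under two further inequalities on ${\bf t}$, it gives a single periodic orbit of positive, unique minimizers for both iterations. The computed value is constant on this orbit, so the algorithm appears to have converged, but the value is wrong. In the other direction, Theorem~\ref{thmPos} shows that on a given strictly positive channel, if $t_1>0$ and $t_3,t_4\ge0$, the fixed-slope iteration tolerates a negative $t_2$ of an explicit size.

For example, let ${\bf t}=(1-\delta,-\delta,0,0)$, which for $\delta=0$ is the algorithm of \cite{TZ}. For each strictly positive channel and each slope, the fixed-slope iteration converges when $\delta>0$ is small enough. Yet for each $\delta\in(0,\frac12)$ it cycles on some channel at some slope.

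Our counterexamples use specially chosen initial distributions and slopes, and the main one has large alphabets. We do not claim that the orbits are attracting. We leave open the three hyperplanes, and the exact parameter range for one prescribed slope.

Section~\ref{Setting} defines the iterations for real weights. Sections~\ref{Rate} and~\ref{Slope} treat a fixed rate and a fixed slope, respectively. Section~\ref{Given} treats a given channel.

\section{Iterative minimization with real parameters}\label{Setting}

Logarithms are natural. All joint distributions live on the set $\{(x,y):P(y|x)>0\}$, and we call them {\em positive} if they are positive on all of it. We use no input cost. The four procedures of \cite{TSZ} then reduce to two, so our counterexamples apply to the versions with a cost as well. For $0<\rho<1$ and $R\ge0$ put
\begin{align}
\Phi_\rho(J)&\triangleq D(W\|P|Q)-\rho I(Q,W)=-(1-\rho)H(Y|X)-\rho H(Y)-\mathbb{E}_J\log P,\label{eqPhi}\\
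F_1(J,\tilde J)&\triangleq D(W\|P|Q)+\Dt(J,\tilde J),\nonumber\\
F_2(J)&\triangleq D(W\|P|Q)-I(Q,W)+R=R-H(Y)-\mathbb{E}_J\log P,\nonumber
\end{align}
and $\Phi^*_\rho\triangleq\min_J\Phi_\rho(J)$. For $\ell=1,2,\ldots$, the fixed-rate and the fixed-slope iterations are, respectively,
\begin{align}
J_\ell&\in\arg\min_J\ \max\big\{F_1(J,J_{\ell-1}),\,F_2(J)\big\},\label{eqRate}\\
J_\ell&\in\arg\min_J\ \big\{\Phi_\rho(J)+(1-\rho)\Dt(J,J_{\ell-1})\big\}.\label{eqSlope}
\end{align}
A {\em run} is a sequence obeying one of these rules, and its {\em values} $E_\ell$ are the successive minima. For non-negative weights and a positive $J_0$, \cite[Theorems~1 and~2]{TSZ} state that the values tend to $E_c(R)$ and to $\Phi_\rho^*$, respectively.

It is convenient to work with the {\em sums}
\[
(d_1,d_2,d_3,d_4)\triangleq(t_2+t_4,\ t_1+t_4,\ t_2+t_3,\ t_1+t_3),\qquad \mu\triangleq d_2-d_1=d_4-d_3 .
\]
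Then ${\bf t}\in\cK$ if and only if all $d_i\ge0$, and by the chain rule
\begin{equation}\label{eqThree}
\Dt(J,\tilde J)=d_2D(Q\|\tilde Q)+d_1D(W\|\tilde W|Q)+(d_3-d_1)D(T\|\tilde T).
\end{equation}
In the few examples where $\tilde J$ is not positive, we evaluate $\Dt$ by (\ref{eqThree}), omitting terms with a zero coefficient. Infinities of opposite signs will not occur.

Put $r\triangleq\rho/(1-\rho)$ and
\begin{equation}\label{eqG}
G(J,\tilde J)\triangleq\Dt(J,\tilde J)+D(W\|\tilde W|Q)+rD(T\|\tilde T).
\end{equation}
This is a combination of the form (\ref{eqDt}) with the sums
\[
(g_1,g_2,g_3,g_4)=(1+d_1,\ d_2,\ 1+r+d_3,\ r+d_4).
\]
The sums of $D(J\|\tilde J)$ are $(1,1,1,1)$. Hence, for positive $\tilde J$,
\begin{equation}\label{eqGpos}
G(J,\tilde J)\ge(\min_i g_i)\,D(J\|\tilde J).
\end{equation}
Write $\nabla f_\ell\triangleq f_\ell-f_{\ell-1}$. For positive $J_{\ell-1}$ and $J_\ell$, the point $J_\ell$ is stationary for the objective in (\ref{eqSlope}) if and only if
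\begin{equation}\label{eqStat}
\log W_\ell+r\log T_\ell-(1+r)\log P+d_2\nabla\log Q_\ell+d_1\nabla\log W_\ell+(d_3-d_1)\nabla\log T_\ell
\end{equation}
does not depend on $(x,y)$. The next lemma is the equality case of the three points property used in \cite{CT} and \cite[Lemma~4]{TSZ}.

\medskip
\begin{lemma}\label{lemId}
{\em If $J_{\ell-1},J_\ell$ are positive and (\ref{eqStat}) is constant, then for all $J$}
\begin{equation}\label{eqId}
\Phi_\rho(J)+(1-\rho)\Dt(J,J_{\ell-1})=\Phi_\rho(J_\ell)+(1-\rho)\Dt(J_\ell,J_{\ell-1})+(1-\rho)G(J,J_\ell).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eqPhi}) and (\ref{eqG}), the entropies of $J$ cancel in the difference of the two sides, so this difference is affine in $J$. At $J_\ell$ it is stationary and equal to zero.
\end{proof}
\medskip

Call a sequence of positive distributions a {\em wave} if (\ref{eqStat}) is constant for each $\ell$, the sequence $T_\ell$ is not constant, and one fixed pair of permutations of ${\cal X}$ and ${\cal Y}$, preserving $P$, takes each $J_{\ell-1}$ to $J_\ell$. A wave is periodic, and its {\em rate}
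\[
R\triangleq I(Q_\ell,W_\ell)+\Dt(J_\ell,J_{\ell-1})
\]
does not depend on $\ell$. The product of a wave with a uniformly used noiseless channel on $n$ letters is again a wave, of rate $R+\log n$. In this way the rate can always be made non-negative.

\medskip
\begin{lemma}\label{lemWave}
{\em Suppose a wave has rate $R\ge0$, and $G(J,J_\ell)>0$ for all $J\ne J_\ell$. Then $J_\ell$ is the unique minimizer in both (\ref{eqRate}) and (\ref{eqSlope}). The values are constant, and strictly less than $E_c(R)$ and $\Phi^*_\rho$, respectively.}
\end{lemma}
\begin{proof}
Uniqueness in (\ref{eqSlope}) follows from (\ref{eqId}), and the value $E$ is constant by symmetry. Substitute a minimizer $J^*$ of $\Phi_\rho$ in (\ref{eqId}) and average over a period $N$. The terms $\Dt(J^*,\cdot)$ cancel, and we get
\[
\Phi^*_\rho-E=\frac{1-\rho}{N}\sum_{\ell=1}^N\big[D(W^*\|W_\ell|Q^*)+rD(T^*\|T_\ell)\big]>0,
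\]
since $T_\ell$ is not constant. Next, $\max\{F_1,F_2\}\ge(1-\rho)F_1+\rho F_2$, with equality at $J_\ell$ by the definition of $R$. The right side is the objective in (\ref{eqSlope}) plus $\rho R$. So $J_\ell$ is also the unique minimizer in (\ref{eqRate}), with the value $E+\rho R<\Phi^*_\rho+\rho R\le E_c(R)$.
\end{proof}

\section{Failure of the iterative minimization for fixed $R$}\label{Rate}

\begin{thm}\label{thmRate}
{\em For every ${\bf t}\notin\cK$ there exist a channel, a rate $R\ge0$, and a run of (\ref{eqRate}) with a positive $J_0$, whose values do not converge to $E_c(R)$.}
\end{thm}
\medskip

In two of the cases the proof uses waves of period two.

\medskip
\begin{lemma}\label{lemTwo}
{\em If $d_4<0$ or $d_3<-\frac12$, then for some channel and some $\rho\in(0,1)$ there is a wave satisfying the hypotheses of Lemma~\ref{lemWave}.}
\end{lemma}
\begin{proof}
Let $T_\ell$ alternate between $(\frac13,\frac23)$ and $(\frac23,\frac13)$, so that $T_\ell T_{\ell-1}$ is constant in $y$.

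If $d_4<0$, take the noiseless binary channel and $r=-2d_4$. Then (\ref{eqStat}) equals $-d_4\log(T_\ell T_{\ell-1})$. On every noiseless channel $G=g_4D(Q\|\tilde Q)$, and here $g_4=-d_4>0$.

If $d_4\ge0$ and $d_3<-\frac12$, take one input letter, two equiprobable output letters, and $r=-2d_3-1$. Then (\ref{eqStat}) equals $-d_3\log(T_\ell T_{\ell-1})$ plus a constant. In the product with a noiseless channel the output determines the input, so $G=g_4D(Q\|\tilde Q)+g_3D(W\|\tilde W|Q)$, where $g_3,g_4>0$.

In both cases, a product with a large noiseless channel makes the rate non-negative.
\end{proof}
\medskip

{\em Proof of Theorem~\ref{thmRate}:}
Suppose first that $d_i<0$ for $i=1$ or $i=2$. Let ${\cal X}={\cal Y}=\{0,1\}^2$, let $P(y|x)=\frac12$ when $y_1=x_1$, and let $R=0$. On the support of $P$ put $J^\pm=(1\pm\theta s)/8$, where $s=(-1)^{x_2+y_2}$ if $i=1$, and $s=(-1)^{x_2}$ if $i=2$. Both distributions have a uniform output, so they attain $\min F_2=-\log2$. Also
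\[
F_1(J^\pm,J^\mp)\le\log2+d_i\,\theta\log\tfrac{1+\theta}{1-\theta}<-\log2
\]
for $\theta<1$ close to $1$. Hence $J^+,J^-,J^+,\ldots$ is a run with the values $-\log 2$, whereas $E_c(0)=0$.

By Lemmas~\ref{lemWave} and~\ref{lemTwo}, it remains to treat $d_1,d_4\ge0$ and $-\frac12\le d_3<0$. Then $d_2=d_1+d_4-d_3>0$. Let ${\cal Y}=\{1,\ldots,4\}$. For the inputs $x=1,\ldots,4$, let $P(y|x)$ be $\frac58$ if $y=x$ and $\frac18$ otherwise. Add two inputs with the rows $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$, and let $R=\log2$. Then $E_c(R)=0$. The first four inputs alone have capacity less than $\log2$, so their exponent $E_c'(R)$ is positive.

The unique minimizer of $F_2$ is the uniform distribution $J_1$ on the four pairs $(x,x)$. Let $J_0(x,y)$ be proportional to $\epsilon P(y|x)$ for $y=1$, and to $P(y|x)$ for the other $y$. By (\ref{eqThree}), $\Dt(J_1,J_0)=\frac{d_3}{4}\log\frac1\epsilon+O(1)$. So $F_1(J_1,J_0)<F_2(J_1)$ for small $\epsilon$, and the first step leads to $J_1$.

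Suppose $J_{\ell-1}$ uses only the first four inputs and is invariant under simultaneous permutations of these inputs and the outputs, as $J_1$ is. Since $d_2>0$, the function $F_1(\cdot,J_{\ell-1})$ is finite only on a face of the simplex that uses these four inputs. On that face it is convex, because its entropy terms are those of a combination (\ref{eqDt}) with the non-negative sums $(1+d_1,d_2,1+d_3,d_4)$. The function $F_2$ is convex too. By averaging, we can thus choose an invariant minimizer $J_\ell$. The marginals of $J_\ell$ and $J_{\ell-1}$ agree, so $\Dt(J_\ell,J_{\ell-1})\ge0$ by (\ref{eqThree}). Therefore $E_\ell\ge E_c'(R)>0$ for all $\ell\ge2$. $\square$

\section{Failure of the iterative minimization for fixed slope}\label{Slope}

\begin{thm}\label{thmSlope}
{\em Let ${\bf t}\notin\cK$ and $d_1d_2d_4\ne0$.

(i) There exist a channel, a slope $\rho\in(0,1)$, and a run of (\ref{eqSlope}) with a positive $J_0$, whose values do not converge to $\Phi^*_\rho$.

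(ii) If also $d_1>-\frac12$ and $d_2>0$, this run can be chosen positive and periodic, and such that $J_\ell$ is the unique minimizer both in (\ref{eqSlope}) and, for some $R\ge0$, in (\ref{eqRate}). Its values are constant, and strictly less than $\Phi_\rho^*$ and $E_c(R)$, respectively.}
\end{thm}
\medskip

The difficult parameters are those with $d_2,d_4>0$ and
\begin{equation}\label{eqCases}
\text{(a)}\ \ -\tfrac12<d_1<0,\qquad\text{or}\qquad\text{(b)}\ \ d_1>0,\ \ -\tfrac12\le d_3<0 .
\end{equation}
We assume this in Lemmas~\ref{lemSeed}--\ref{lemReal}. We prescribe the cycle first and fit the problem to it afterwards, an approach used for first-order methods in \cite{GDT}.

We look for a wave of the form $J_m(x,y)\propto P^{1+r}(y|x)\,e^{p_m(x)+q_m(y)}$. Define $A$ and $B$ by
\begin{equation}\label{eqAB}
e^{A_m(x)}=\sum_yP^{1+r}(y|x)\,e^{q_m(y)},\qquad e^{B_m(y)}=\sum_xP^{1+r}(y|x)\,e^{p_m(x)} .
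\end{equation}
Throughout, $L\triangleq p+A$ and $\tau\triangleq q+B$. These are $\log Q$ and $\log T$, up to normalization. Up to a constant, (\ref{eqStat}) becomes
\[
\big[p+d_1\nabla p-L+\mu\nabla L\big]+\big[(1+r)\tau+d_3\nabla\tau-B-d_1\nabla B\big].
\]
So it is enough that the sequences of each input and of each output, respectively, satisfy
\begin{align}
p+d_1\nabla p&=L-\mu\nabla L,\quad\text{or equivalently}\quad d_2\nabla p=A-\mu\nabla A,\label{eqI}\\
B+d_1\nabla B&=(1+r)\tau+d_3\nabla\tau.\label{eqO}
\end{align}

We first solve these equations with maxima in place of the sums in (\ref{eqAB}). Lemma~\ref{lemSeed} describes one input that rises from negligible probability, takes over two outputs, and overshoots its equilibrium $p=0$. Lemma~\ref{lemPattern} turns this single overshoot into a periodic motion. Lemma~\ref{lemReal} returns from maxima to sums, without error.

\medskip
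\begin{lemma}\label{lemSeed}
{\em There exist $r>0$ with $g_3>|d_3|$, numbers $-(1+r)=\beta_1<\beta_2<0$, solutions $(q^j,B^j)$, $j=1,2$, of (\ref{eqO}) on $\mathbb{Z}$, and a solution $(p,A)$ of (\ref{eqI}) on $\mathbb{Z}$, such that $A=\max\{q^1,q^2\}$ and:

(S1) $B^j_m=\max\{\beta_j,p_m\}$ and $q^j_m\le-\beta_j$ for all $m$;

(S2) $p_m=\beta_1+rm/d_2$ and $q^j_m=-\rho\beta_j$ for $m\le0$, and all the sequences tend to $0$ exponentially as $m\to+\infty$;

(S3) $p^*\triangleq\max_mp_m$ satisfies $0<p^*<r$ and $\inf_mA_m>-p^*$.}
\end{lemma}
\begin{proof}
For $m\le0$ we use the formulas in (S2), with $B^j_m=\beta_j$ and $A_m=r$. They satisfy (\ref{eqI}) and (\ref{eqO}), and give $L_0=\tau^1_0=-1$.

Put $\lambda=d_4/g_4$ and $\nu=d_3/g_3$. For an integer $n\ge0$ and a number $\delta>0$, let $\xi_m=0$ for $m\le n$ and $\xi_m=|\delta\nu^{m-n-1}|^+$ for $m>n$. For $m\ge1$ define $L_m$ by
\begin{equation}\label{eqL}
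g_4L_m-d_4L_{m-1}=g_3\xi_m-d_3\xi_{m-1},
\end{equation}
define $p_m$ by the first form of (\ref{eqI}), and put $B^1_m=p_m$ and $\tau^1_m=L_m-\xi_m$. By (\ref{eqL}), $(1+r)\tau^1+d_3\nabla\tau^1=L-\mu\nabla L$, so (\ref{eqO}) holds for $j=1$. For the second output put
\[
(B^2_m,\tau^2_m)=\big(\beta_2,\ \beta_2/(1+r)\big)\ \text{ for }m\le n,\qquad (B^2_m,\tau^2_m)=\big(p_m,\ \tau^1_m+\delta\nu^{m-n-1}\big)\ \text{ for }m>n .
\]
This satisfies (\ref{eqO}) for $m\ne n+1$. It does so for $m=n+1$ if
\begin{equation}\label{eqBeta}
\Big(d_1-\frac{d_3}{1+r}\Big)\beta_2=d_1p_n-d_3L_n-g_3\delta .
\end{equation}
For $m>n$ we have $\max_j\tau^j_m=L_m$, that is, $\max_jq^j_m=A_m$. For $m\le n$ we have $q^1_m=A_m$, and for $1\le m\le n$ we still have to check that $q^2_m\le A_m$. The decay in (S2) holds because $\lambda$, $|\nu|$ and $|d_1|/g_1$ will be less than $1$.

{\em Case (a).} Let $n=0$, $\gamma=|d_1|/g_1\in(0,1)$ and $\beta_2=\gamma\beta_1$, and let $r\to\infty$. Equation (\ref{eqBeta}) gives $g_3\delta=(1-\gamma)\big(|d_1|(1+r)+d_3\big)$. Thus both $\delta$ and $L_1$ tend to $(1-\gamma)|d_1|>0$. Since $\lambda,\nu\to0$, the sequences $L$ and $\tau^j$ are bounded on $m\geq 0$, uniformly in $r$. By (\ref{eqI}), uniformly in $m\ge1$,
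\[
p_m=-r(-\gamma)^m+O(1),\qquad q^j_m=r(-\gamma)^m+O(1).
\]
For large $r$, (S1) follows from $\gamma^2<\gamma$. Also $p^*=p_1=\gamma r+O(1)$ and $A_1=L_1-p_1>-p^*$, while $A_m\ge-\gamma^3r-O(1)$ for all other $m$. This gives (S3).

{\em Case (b).} Let $r=d_4/d_1$. Then $g_3>\frac12\ge|d_3|$ and $\lambda=d_1/g_1$, so the recursions (\ref{eqL}) for $L$ and (\ref{eqI}) for $p$ have the same characteristic root. For $0\le m\le n$,
\[
L_m=-\lambda^m,\qquad p_m=-\lambda^m(1+r+\gamma m),\qquad\text{where now }\gamma=d_2/(d_1g_1).
\]
Here $p_m$ is increasing, because $d_2=d_1+d_4-d_3<g_1(1+r)$ implies $\lambda\big(1+\frac{\gamma}{1+r}\big)<1$.

Take $\delta=\lambda^n(d_4+g_4)/g_3$, so that $L_{n+1}=\lambda^n$. Define $\beta_2$ by (\ref{eqBeta}), and let $n\to\infty$. Then $\lambda^n=o(|p_n|)$. Uniformly in $m>n$, both $L_m$ and $\tau^j_m$ are $O(\lambda^n)$, and so
\[
p_m=\lambda^{m-n}p_n+o(|p_n|),\qquad q^j_m=-\lambda^{m-n}p_n+o(|p_n|),\qquad \frac{\beta_2}{p_n}\to\frac{d_1}{d_1+|d_3|/(1+r)}\in(\lambda,1).
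\]
Fix a large $n$. Then $p_n<\beta_2<0$ and $\sup_m p_m<r$, and (S1) holds for $m>n$. For $0\le m\le n$,
\[
q^2_m=\rho|\beta_2|\le\rho|p_m|\le\lambda^m(r+\gamma m)=A_m\le|p_m|\le1+r .
\]
This gives $A=\max_jq^j$ and the rest of (S1).

To prove the overshoot, note that the right side of (\ref{eqL}) is non-negative. Hence $L_m\ge\lambda^{m-1}$ for $m>n$. By (\ref{eqI}), the sequence $S_m=d_1p_m+\mu L_m$ satisfies
\[
S_m=\lambda S_{m-1}+(d_2/g_1)L_m,\qquad \nabla S_m=A_m .
\]
The first relation gives $\lambda^{-m}S_m\to+\infty$. So $S_m$ is eventually positive, and it tends to zero. Hence $A_m<0$ for some $m>n$, and there $p_m>L_m>0$. Finally, $A_m>0$ for $m\le n$, $A_m=L_m-p_m>-p^*$ for $m>n$, and $A_m\to0$. This gives (S3).
\end{proof}
\medskip

Fix this $r$. A {\em pattern} consists of two $N$-periodic solutions $(\bar q^j,\bar B^j)$ of (\ref{eqO}), with $\bar\tau^1$ not constant. To each output $y=(j,s)$ in ${\cal Y}_0\triangleq\{1,2\}\times\mathbb{Z}_N$ it assigns the sequences $q_m(y)=\bar q^j_{m-s}$ and $B_m(y)=\bar B^j_{m-s}$.

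A {\em row} is a function $k:{\cal Y}_0\to\mathbb{R}\cup\{-\infty\}$ that is not identically $-\infty$. Put
\[
A^k_m\triangleq\max_y\{k(y)+q_m(y)\}.
\]
The row is {\em balanced} if $\sum_{m=1}^NA^k_m=0$. In that case (\ref{eqI}) with $A=A^k$ has an $N$-periodic solution $p^k$, unique up to an additive constant. A balanced row {\em selects} a pair $(m,y)\in\mathbb{Z}_N\times{\cal Y}_0$ if this pair is the unique maximizer of
\[
v_m(y)\triangleq k(y)+p^k_m-B_m(y).
\]
Rows will become input letters, and $v$ will play the role of $\log V(x|y)$.

\medskip
\begin{lemma}\label{lemPattern}
{\em There is a pattern in which every pair $(m,y)$ is selected by some balanced row.}
\end{lemma}
\begin{proof}
{\em Step 1: the pattern.} We start from the sequences of Lemma~\ref{lemSeed}. Fix $c_1,c_2$ with
\[
0\le-\inf A<c_1<p^*<c_2<r .
\]
Fix $0<\kappa<\min\{1,\ c_1+\inf A,\ r-c_2\}$ such that $w_m\triangleq p_m-\kappa m/d_2$ has a unique maximizer $u\in\mathbb{Z}$, and $w_u>c_1$. Every small $\kappa$ outside a countable set will do. Note that $u\ge1$ and $p_u>0$.

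We add a small perturbation, which will break ties. Fix $\chi\in(d_4/g_4,1)$ and put $\theta_m=-\chi^{|m|^+}$. The sequence $\pi\triangleq r\theta+d_4\nabla\theta$ equals $-r$ for $m\le0$ and $-\chi^{m-1}(g_4\chi-d_4)$ for $m\ge1$. Thus $-r=\pi_0<\pi_1<\pi_2<\cdots<0$. Let $b$ be the bounded solution of $b+d_1\nabla b=(1+r)\theta+d_3\nabla\theta$, and let $a=\theta-b$. Both decay exponentially at $+\infty$, and $(a_m,b_m)=(r,-1-r)$ for $m\le0$. Define $h$ by $d_2\nabla h=\pi$ and $h_0=0$. Then $d_2\nabla(b-h)=a-\mu\nabla a$. Therefore
\[
\hat q^j=q^j+\epsilon a,\qquad\hat B^j=B^j+\epsilon b,\qquad \hat A=A+\epsilon a,\qquad\hat p=p+\epsilon(b-h)
\]
satisfy (\ref{eqI}), (\ref{eqO}) and $\hat A=\max_j\hat q^j$. We require $\epsilon\in(0,1)$ to satisfy
\begin{equation}\label{eqEps}
\epsilon r<\kappa,\qquad\epsilon\sup|a|<c_1+\inf A-\kappa,\qquad\epsilon(r+\sup|b|)<c_2-p^* .
\end{equation}
The number $\epsilon$ and an integer $n_0\ge u$ will be fixed in Step 4, before $N$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in all time indices.

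Let $\varphi_m=1$ for $m\ge0$, and $\varphi_m=\big|1-2\log(1+|m|)/\log N\big|^+$ for $m<0$. This sequence vanishes for $m\le-\sqrt N$, and its increments are $o(1)$. Put $\bar B^j_m=\varphi_m\hat B^j_m$ for $-N/2<m\le N/2$, extend it periodically, and let $\bar\tau^j$ be the periodic solution of (\ref{eqO}). The periodic extension of $\varphi\hat\tau^j$ solves the same equation up to an error $o(1)$. Since $g_3>|d_3|$, it is within $o(1)$ of $\bar\tau^j$. Hence
\begin{equation}\label{eqApprox}
\bar B^j_m=\varphi_m\hat B^j_m+o(1),\qquad\bar q^j_m=\varphi_m\hat q^j_m+o(1),\qquad|m|\le3N/4 .
\end{equation}
In particular, both sequences are $o(1)$ for $\frac12\log N\le m\le N-\sqrt N$, and $\bar\tau^1$ is not constant.

{\em Step 2: initial rows.} Rows can be shifted cyclically. So it is enough, for each $j$ and each $-N/2<\ell\le N/2$, to select one pair $(m,(j,s))$ with $m-s\equiv\ell$. We begin with a row of one of two kinds, each with a parameter $\sigma>0$. Unspecified entries are $-\infty$.

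The {\em first kind} is used when $1\le\ell\le n_0$ and $B^j_\ell=p_\ell$. Choose $\sigma$ with $\epsilon\pi_\ell<-\sigma<\epsilon\pi_{\ell+1}$, so that $0<\sigma<\epsilon r$. For a small $\zeta\in(0,\kappa-\sigma)$ put
\[
k(j,0)=-\sigma,\qquad k(3-j,0)=-\sigma-\zeta .
\]

The {\em second kind} is used otherwise, and then $\ell>n_0$ or $B^j_\ell=\beta_j$. Put $\sigma=\kappa$, $y^*=(j,u-\ell)$, and
\[
k(1,0)=k(2,0)=-\kappa,\qquad k(y^*)=\bar B^j_\ell-c_1 .
\]
These three outputs are distinct, because $\ell=u$ belongs to the first kind. We take $\epsilon$ small and $n_0$ large enough to have $k(y^*)\le-\kappa$.

For both kinds, by (\ref{eqEps}) and (\ref{eqApprox}), the outputs $(1,0)$ and $(2,0)$ alone ensure that for large $N$
\begin{equation}\label{eqLow}
A^k_m>-c_1\quad\text{for all }m.
\end{equation}
We claim also that
\begin{equation}\label{eqSum}
\sum_{i=1}^mA^k_i\le C-(\sigma-o(1))\,m,\qquad0\le m\le N,
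\end{equation}
where $C$ does not depend on $\epsilon,n_0,\ell,\zeta,N$. To see this, bound $A^k_i+\sigma$ by the sum of $|k(y)+\sigma+q_i(y)|^+$ over the two or three outputs in use.

An output $(j',0)$ contributes at most $|\bar q^{j'}_i|$. These terms add up to at most $C+o(1)m$. Indeed, $\hat q^{j'}$ is summable over the positive indices, and the indices $i>N-\sqrt N$ add only $O(\sqrt N)=o(m)$.

For $y^*$, the terms with $i<u$ are bounded. For $i\ge u$ write $\ell'=\ell+i-u$, so that $q_i(y^*)=\bar q^j_{\ell'}$. A term with $\ell'>0$ is at most $|\bar q^j_{\ell'}|$. These terms are summed as before, since $\ell'>N-\sqrt N$ forces $m\ge N/2-\sqrt N$. A term with $\ell\le\ell'\le0$ is at most $|\hat B^j_0|(\varphi_{\ell'}-\varphi_\ell)+o(1)$, because $\kappa<c_1$ and $\hat q^j_0=\rho|\hat B^j_0|$. With $n=1+|\ell|$ we have
\[
\varphi_{\ell'}-\varphi_\ell\le\frac{2}{\log N}\,\log\frac{n}{1+|\ell'|}.
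\]
The last logarithm increases with $\ell'$, and its average over $\ell\le\ell'\le0$ is $\frac1n\log(n^n/n!)\le1$. So its average over any initial segment is at most $1$, and these terms add up to $o(1)m$. This proves (\ref{eqSum}).

{\em Step 3: balancing.} By (\ref{eqSum}), the sum of $A^k$ over a period is negative for large $N$. For $s=\lceil\log N\rceil,\ldots,\lfloor N/2\rfloor$, in this order, raise the entry $k(1,-s)$ continuously from $-\infty$ to $-c_2$. If $(1,-s)=y^*$, leave the entry as it is. In that case $\ell\equiv u+s$, so the entry is already $-c_1+o(1)>-c_2$.

Once $s$ has been treated,
\begin{equation}\label{eqRefill}
A^k_{-s}\ge r-c_2-o(1),
\end{equation}
because $\hat q^1_0\ge r$. The output $(1,0)$ gives (\ref{eqRefill}) for $0\le s<\log N$ as well, since there $\varphi_{-s}=1-o(1)$. For every $i$ we also have $A^k_i\ge-\kappa-|\bar q^1_i|$. If all $s$ were treated, the sum over a period would thus be at least $(r-c_2-\kappa-o(1))N/2>0$. So the row becomes balanced while some $s=s_1\le N/2$ is being treated, and we stop there.

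For $1\le i\le N-s_1-\sqrt N$, every raised output has $k(y)+q_i(y)\le-c_2+o(1)$. By (\ref{eqLow}), $A^k_i$ has not changed at these times. The following $\sqrt N$ terms change by $O(\sqrt N)$ in total. Hence (\ref{eqSum}) still holds for $m\le N-s_1$. For $N-s_1<m\le N$, balance and (\ref{eqRefill}) give
\[
\sum_{i=1}^mA^k_i=-\sum_{s=0}^{N-m-1}A^k_{-s}\le-\kappa(N-m).
\]
Normalize $p^k_0=\hat p_0$. By (\ref{eqI}), $d_2(p^k_m-p^k_0)=\sum_{i=1}^mA^k_i-\mu(A^k_m-A^k_0)$. The sequences $A^k$ and $\bar B^j$ are uniformly bounded, and $k\le0$. So for large $N$
\[
v_m(y)\le C'-\sigma|m|/(2d_2),\qquad|m|\le N/2,
\]
where $C'$ does not depend on $\epsilon,n_0,\ell,\zeta,N$. Hence there is a number $n(\sigma)\ge u$, depending on these parameters only through $\sigma$, such that $v_m(y)<-2$ for $n(\sigma)<|m|\le N/2$.

{\em Step 4: rows of the second kind.} Let $|m|\le n(\kappa)$. We write $\approx$ and $\lesssim$ for relations whose error can be made arbitrarily small, uniformly in $m$ and $\ell$, by taking $\epsilon$ small, $n_0$ large, and then $N$ large. For $\ell'=\ell+m-u$ we have
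\begin{equation}\label{eqTarget}
\bar B^j_\ell+\bar q^j_{\ell'}\lesssim0,\qquad\bar B^j_\ell-\bar B^j_{\ell'}\lesssim0 .
\end{equation}
Indeed, if $\ell>n_0$, all the terms are $\approx0$. If $B^j_\ell=\beta_j$, we use $\varphi_{\ell'}\approx\varphi_\ell$. The left sides are then $\approx\varphi_\ell(\beta_j+q^j_{\ell'})$ and $\approx\varphi_\ell(\beta_j-B^j_{\ell'})$, and (S1) applies.

Thus $k(y^*)+q_m(y^*)\lesssim-c_1$. The raised outputs have $q_m(y)\approx B_m(y)\approx0$. Since $A_m-\kappa>-c_1$, we get $A^k_m\approx A_m-\kappa$, and then $p^k_m\approx w_m$ by (\ref{eqI}). There are three types of outputs to compare.
\begin{itemize}
\item For $y=(j',0)$, we have $v_m(y)\approx-\kappa+w_m-B^{j'}_m\le-\kappa$. This uses $w_m\le p_m$ for $m\ge0$, and $w_m\le\beta_1$ for $m\le0$.
\item For a raised output, $v_m(y)\lesssim w_m-c_2$.
\item For $y^*$, (\ref{eqTarget}) gives $v_m(y^*)\lesssim w_m-c_1$, while $v_u(y^*)\approx w_u-c_1>0$.
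\end{itemize}
As $u$ is the unique maximizer of $w$, the row selects $(u,y^*)$. We now fix $\epsilon$ and $n_0$ for which this holds for all large $N$.

{\em Step 5: rows of the first kind.} There are at most $2n_0$ of these, so we may treat them separately. Put $\psi_m=-\sigma-\sigma m/d_2-\epsilon h_m$. Since $d_2\nabla\psi=-\sigma-\epsilon\pi$, the unique maximizer of $\psi$ is $\ell$. Also $\psi_\ell\ge\psi_0>-1$.

Let $|m|\le\max\{n(\sigma),\ell\}$. Now $\approx$ and $\lesssim$ allow errors that vanish as $\zeta\to0$ and $N\to\infty$. By (\ref{eqLow}), the raised outputs do not affect $A^k_m$. Hence $A^k_m\approx\hat A_m-\sigma$ and $p^k_m\approx\hat p_m-\sigma m/d_2$. It follows that
\[
v_m(j',0)\approx\psi_m-(B^{j'}_m-p_m)\le\psi_m,
\]
where the last inequality is an equality for $(m,j')=(\ell,j)$. At time $\ell$ we have, exactly,
\[
v_\ell(j,0)-v_\ell(3-j,0)=\zeta+B^{3-j}_\ell-p_\ell>0 .
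\]
For a raised output, $v_m(y)\lesssim\psi_m+(\sigma+p^*+\epsilon b_m-c_2)$, and the bracket is negative by (\ref{eqEps}). So for small $\zeta$ and large $N$ the row selects $(\ell,(j,0))$.
\end{proof}

\medskip
\begin{lemma}\label{lemReal}
{\em Some channel has a wave at the slope $\rho=r/(1+r)$.}
\end{lemma}
\begin{proof}
Fix the pattern of Lemma~\ref{lemPattern}. Take one input letter $x$ for each pair in $\mathbb{Z}_N\times{\cal Y}_0$, and a balanced row $k_x$ selecting this pair. Choose the rows so that shifted pairs have shifted rows.

Let $M\to\infty$. For $y\in{\cal Y}_0$ put
\[
q^M_m(y)=Mq_m(y)+rM^2,\qquad B^M_m(y)=MB_m(y)-(1+r)M^2 .
\]
Add a set ${\cal Z}$ of $\lceil e^{M^2}\rceil$ further outputs, with $q^M=B^M=0$. All these sequences satisfy (\ref{eqO}). For a number $\alpha_x\in[-1,\,1+\log2N]$ define
\[
P^{1+r}(y|x)=\exp\{Mk_x(y)-rM^2-\alpha_x\},\qquad y\in{\cal Y}_0 .
\]
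For large $M$ these probabilities add up to less than $1$, and we spread the remainder evenly over ${\cal Z}$. For each $z\in{\cal Z}$, add an input $x_z$ with $P(z|x_z)=1$.

Define $A^M$ from $q^M$ by the first equation of (\ref{eqAB}). For the original inputs, the outputs in ${\cal Z}$ contribute at most $|{\cal Z}|^{-r}\le e^{-rM^2}$ to the sum. Hence
\[
0\le A^M_m(x)-MA^{k_x}_m+\alpha_x\le\log2N+o(1).
\]
Since $k_x$ is balanced, the intermediate value theorem gives an $\alpha_x$ with $\sum_{m=1}^NA^M_m(x)=0$. We use the same $\alpha_x$ for all shifts of $x$. Now (\ref{eqI}) has a periodic solution $p^M(x)$, which equals $Mp^{k_x}+O(1)$ up to an additive constant. Choose this constant so that
\[
U(x;m,y)\triangleq P^{1+r}(y|x)\,e^{p^M_m(x)-B^M_m(y)},\qquad(m,y)\in\mathbb{Z}_N\times{\cal Y}_0,
\]
equals $1$ at the pair selected by $k_x$. Then $U(x;m,y)=\exp\{M(v_m(y)-\max v)+O(1)\}$, with the function $v$ of the row $k_x$. So the square matrix $U$ tends to the identity. For large $M$, the linear system
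\[
\sum_x\omega_x\,U(x;m,y)=1\quad\text{for all }(m,y)
\]
has a unique solution, and $\omega_x\to1$. By uniqueness, $\omega$ is invariant under shifts. Add $\log\omega_x$ to $p^M(x)$. This preserves (\ref{eqI}), and the second equation of (\ref{eqAB}) now holds exactly on ${\cal Y}_0$.

Consider finally $z\in{\cal Z}$. The normalization gives $p^M_m(x)=-M^2+O(M)$. So the sum of $P^{1+r}(z|x)e^{p^M_m(x)}$ over the original inputs is less than $1$, and by shift invariance it does not depend on $m$. Choose a constant $p^M(x_z)$ that completes this sum to $1$. It satisfies (\ref{eqI}), because $A^M(x_z)=0$.

Thus (\ref{eqAB})--(\ref{eqO}) hold for all letters. The cyclic shift preserves $P$ and takes $J_{m-1}$ to $J_m$. The sequence $T_m$ is not constant, because $\bar\tau^1$ is not, while $\tau=0$ on ${\cal Z}$.
\end{proof}
\medskip

{\em Proof of Theorem~\ref{thmSlope}:}
We begin with (ii). If $d_4<0$ or $d_3<-\frac12$, we use Lemmas~\ref{lemTwo} and~\ref{lemWave}. Otherwise $d_4>0$ and (\ref{eqCases}) holds. Lemma~\ref{lemReal} then gives a wave with all $g_i>0$. We make its rate non-negative by a product with a noiseless channel, and apply (\ref{eqGpos}) and Lemma~\ref{lemWave}.

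For (i), the cases $d_2<0$ and $d_1\le-\frac12$ remain. In the following examples $\Phi^*_\rho=0$.

If $d_2<0$, take two inputs and one output. The objective is $(1-\rho)d_2D(Q\|Q_{\ell-1})$, so $E_\ell\le(1-\rho)d_2\log2<0$ for all $\ell$.

Let $d_2>0$ and $d_1\le-\frac12$. Take binary alphabets, $P\equiv\frac12$ and a large $r$. Put $J^{[\theta]}(x,y)=(1+\theta(-1)^{x+y})/4$ and $J_0=J^{[1/2]}$.

If $d_1>-1$, then all $g_i>0$. By (\ref{eqStat}), (\ref{eqGpos}) and Lemma~\ref{lemId}, the run is $J_\ell=J^{[\theta_\ell]}$ with $\operatorname{artanh}\theta_\ell=(d_1/g_1)\operatorname{artanh}\theta_{\ell-1}$. So $|\theta_\ell|\ge\frac12$. Substituting $J^{[0]}$ in the objective gives $E_\ell\le(1-\rho)d_1D(J^{[0]}\|J^{[1/2]})<0$.

If $d_1\le-1$, the first objective divided by $1-\rho$ is, up to a constant,
\[
|g_1|H(Y|X)-d_2H(X)-(r+d_3-d_1)H(Y)+|d_1|\,\mathbb{E}_J\log J_0 .
\]
Every term is minimized by $J^{[-1]}$. From there the run can alternate between $J^{[1]}$ and $J^{[-1]}$, with the values $-\infty$. $\square$

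\section{Convergence for fixed slope and a given channel}\label{Given}

The counterexamples above depend on ${\bf t}$. In this section we show that some such dependence is necessary. For a channel with all $P(y|x)>0$, define
\[
\Lambda\triangleq\frac1{1-\rho}\,\max_{x,\,y,\,y'}\log\frac{P(y|x)}{P(y'|x)} .
\]

\begin{thm}\label{thmPos}
{\em Let all $P(y|x)>0$ and $0<\rho<1$. Let $t_1>0$, $t_3\ge0$, $t_4\ge0$, and}
\begin{equation}\label{eqRange}
-\frac{\min\{1,t_1\}}{100\,(1+t_4)(1+\Lambda)}\le t_2<0 .
\end{equation}
{\em Then for every positive $J_0$ the run of (\ref{eqSlope}) is unique and positive, and both $E_\ell$ and $\Phi_\rho(J_\ell)$ tend to $\Phi_\rho^*$.}
\end{thm}
\medskip

These parameters lie outside $\cK$ whenever $t_3t_4=0$. The proof rests on a bound for the change of $W$ in one step.

\medskip
\begin{lemma}\label{lemOsc}
{\em Under the hypotheses of Theorem~\ref{thmPos}, the run is unique and positive, and}
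\[
\limsup_{\ell\to\infty}\ \max_{x,y}\ \log\frac{W_\ell(y|x)}{W_{\ell-1}(y|x)}\le8(1+t_4)\Lambda .
\]
\end{lemma}
\begin{proof}
All $g_i$ are positive. So the objective is the sum of a finite convex function and a positive multiple of $-H(X,Y)$. Its minimizer is therefore unique and positive, and (\ref{eqStat}) is constant.

Let $k_0=\log J_0$ and $k_\ell+d_1\nabla k_\ell=(1+r)\log P$. Since $|d_1|<g_1$, we have $k_\ell\to(1+r)\log P$. Starting from $p_0=q_0=0$, induction on (\ref{eqStat}) gives
\[
\log J_\ell(x,y)=k_\ell(x,y)+p_\ell(x)+q_\ell(y),
\]
where $p$ obeys (\ref{eqI}) with $L=\log Q$, and where $\tau=\log T$ and $B=\tau-q$ obey (\ref{eqO}) up to terms independent of $y$.

Write $\operatorname{osc}$ for the maximum over $y$ minus the minimum over $y$. Since $B_\ell(y)=\log\sum_xe^{k_\ell(x,y)+p_\ell(x)}$, we have $\limsup\operatorname{osc}B_\ell\le\Lambda$. By (\ref{eqO}),
\[
\limsup\operatorname{osc}\tau_\ell\le\frac{g_1+|d_1|}{g_3-|d_3|}\,\Lambda\le2(1+2t_4)\Lambda .
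\]
Adding the bounds for $k_\ell$, $B_\ell$ and $\tau_\ell$ gives $\limsup\operatorname{osc}\log W_\ell(\cdot|x)\le4(1+t_4)\Lambda$. The claim follows, because $\big|\log(|{\cal Y}|W_\ell(y|x))\big|\le\operatorname{osc}\log W_\ell(\cdot|x)$.
\end{proof}
\medskip

{\em Proof of Theorem~\ref{thmPos}:}
Let $J^*$ minimize $\Phi_\rho$. Its output marginal $T^*$ is positive, owing to the term $-\rho H(Y)$ in (\ref{eqPhi}). Define $W^\circ(y|x)=P^{1+r}(y|x)\,T^*(y)^{-r}/Z(x)$, where $Z(x)$ normalizes. Then
\[
\frac{\Phi_\rho(J)}{1-\rho}=D(W\|W^\circ|Q)-\mathbb{E}_Q\log Z+rD(T\|T^*).
\]
The last term is zero and stationary at $J^*$. So $J^*$ also minimizes the sum of the first two terms, which is convex and has the minimum $-\max_x\log Z(x)$. Consequently,
\[
e_\ell\triangleq\frac{\Phi_\rho(J_\ell)-\Phi^*_\rho}{1-\rho}\ge D(W_\ell\|W^\circ|Q_\ell).
\]

For distributions $f,f'$ let ${\sf h}(f,f')=\sum(\sqrt f-\sqrt{f'})^2\le2$. By \cite[Lemma~5]{BM},
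\[
{\sf h}(f,f')\le D(f\|f')\le\big(2+\log\max(f/f')\big)\,{\sf h}(f,f').
\]
For each $x$ we also have ${\sf h}(W_\ell,W_{\ell-1})\le2{\sf h}(W_\ell,W^\circ)+2{\sf h}(W_{\ell-1},W^\circ)$ and $Q_\ell\le2Q_{\ell-1}+2(\sqrt{Q_\ell}-\sqrt{Q_{\ell-1}})^2$. Put $K=3+8(1+t_4)\Lambda$. By Lemma~\ref{lemOsc}, for large $\ell$,
\[
D(W_\ell\|W_{\ell-1}|Q_\ell)\le K\big[2e_\ell+4e_{\ell-1}+8D(Q_\ell\|Q_{\ell-1})\big].
\]
By (\ref{eqRange}), $|t_2|K\le\min\{1,t_1\}/12$. Hence $\Dt(J_\ell,J_{\ell-1})\ge-(e_\ell+2e_{\ell-1})/6$, and so, for large $\ell$,
\begin{equation}\label{eqDelta}
\Delta_\ell\triangleq\frac{E_\ell-\Phi^*_\rho}{1-\rho}\ge\frac{5e_\ell-2e_{\ell-1}}{6}.
\end{equation}
On the other hand, Lemma~\ref{lemId} with $J=J^*$ gives
\[
\Delta_\ell=\Dt(J^*,J_{\ell-1})-G(J^*,J_\ell)\le G(J^*,J_{\ell-1})-G(J^*,J_\ell).
\]
Since $G\ge0$, the partial sums of $\Delta_\ell$ are bounded above. By (\ref{eqDelta}), $\sum_\ell e_\ell<\infty$. The sequence $\Delta_\ell+e_{\ell-1}/3$ is then eventually non-negative, with partial sums bounded above. Thus $e_\ell\to0$ and $\Delta_\ell\to0$. $\square$

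\end{document}
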